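\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\HH{\mathbb{H}}
\def\F{\mathcal{F}}
\def\J{\mathcal{J}}
\def\K{\mathcal{K}}
\def\LL{\mathcal{L}}
\def\V{\mathcal{V}}
\def\Vex{\mathcal{V}_{\mathrm{ex}}}
\def\Vlip{\mathcal{V}_{\mathrm{Lip}}}
\def\bA{\mathbf{A}}
\def\bR{\mathbf{R}}
\def\eps{\varepsilon}

\title[Limits of Lipschitz Equilibria]{Submodular Monotone-Follower Games:\\ Limits of Lipschitz Equilibria and Realization of Payoff Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

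\begin{document}

\begin{abstract}
We determine what Lipschitz approximation reveals about the equilibrium costs of a submodular monotone-follower game. We study $N\ge2$ players with $d$-dimensional controls, where $Nd\ge10$. The costs are smooth and quadratic in the player's own position, the terminal costs do not involve the opponents, and the noise is a fixed diffusion generating a Brownian filtration. We construct a game with exactly two Nash equilibria in which every $n$-Lipschitz game has a unique equilibrium. These equilibria converge in law to a weak equilibrium which is not a function of the noise, and which every player strictly prefers to both Nash equilibria. More generally, we characterize jointly the cost vectors of exact equilibria, the limit costs of Lipschitz equilibria, and the limit costs of $\eps$-equilibria. The third set can be any nonempty compact convex set, the first any nonempty analytic subset of it, and the second any nonempty compact subset of it. No other triples occur in this class.
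\end{abstract}
\maketitle

\section{Introduction}

In a monotone-follower game, $N$ players observe a process $L$, and each steers an adapted nondecreasing process $A^i$ in $\R^d$ so as to minimize a convex cost. Dianetti and Ferrari \cite{DF} proved that Nash equilibria exist when the costs are submodular. They proved the same for the \emph{$n$-Lipschitz game}, in which no coordinate may grow at a speed above $n$. Their statements about the limit $n\to\infty$ are of a weaker kind. Accumulation points are identified only as \emph{weak} equilibria, which may use randomness beyond $L$, and limit costs only as limits of costs of $\eps$-equilibria. Since exact equilibria do exist on the original space, one may suspect that this loss comes from the compactness method. We show that it belongs to the games themselves.

We work with the cost functionals
\begin{equation}\label{cost}
\J^i(\bA)=\E\bigg[\int_0^1\Big(\tfrac12\big|A^i_t-\Theta^i(L_t,A^{-i}_t)\big|^2+c^i(L_t,A^{-i}_t)\Big)dt+\tfrac12\big|A^i_1-\vartheta^i\big|^2\bigg].
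\end{equation}
Here $\Theta^i$ and $c^i$ are smooth and bounded together with all their derivatives, $\Theta^i$ is nondecreasing in the opponents' positions, and $\vartheta^i$ is a constant. The noise is $L_t=(t,W_t,\int_0^t\sigma\,dW)$, for a Brownian motion $W$ and one fixed smooth function of time $\sigma$. Let $\Vex\subset\R^N$ be the set of cost vectors of Nash equilibria, $\Vlip$ the set of limit points of cost vectors of $n$-Lipschitz equilibria, and $\V$ the set of limit points of cost vectors of $\eps$-equilibria as $\eps\to0$.

For $N\ge2$ and $Nd\ge10$ we prove the following.
\begin{enumerate}
\item A triple $(E,\Lambda,P)$ equals $(\Vex,\Vlip,\V)$ for some game \eqref{cost} if and only if $P$ is compact and convex, $E$ is a nonempty analytic subset of $P$, and $\Lambda$ is a nonempty compact subset of $P$. The game can be chosen so that each $n$-Lipschitz game has a unique equilibrium, whose costs follow a prescribed sequence in $P$ up to an exponentially small error (Theorem \ref{main}).
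\item There is a game \eqref{cost} with exactly two Nash equilibria whose unique Lipschitz equilibria converge in law to a weak equilibrium. The limit is not a function of $L$, its law is singular with respect to those of the Nash equilibria, and it gives every player a strictly lower cost (Theorem \ref{weak}).
\end{enumerate}
The number two is optimal: if a game \eqref{cost} has only one Nash equilibrium, its Lipschitz equilibria converge to it (Theorem \ref{nec}).

\subsection{Background literature}
For a single player, Li and \v{Z}itkovi\'c \cite{LZ} showed that the Lipschitz values converge to the value of the singular problem, and that optional projection turns a weak optimizer into a strong one (Theorem 2.21 and Proposition 3.1 there). The three sets then coincide. The closest work on games is \cite{DF}, which we cite with the numbering of its arXiv version. Lipschitz approximation is used in \cite{D} for linear-quadratic singular games, and related approximations of mean field games appear in \cite{CGL,FH}. In some coordination games, frictions together with Brownian shocks select a unique equilibrium \cite{FP}. Our examples show that uniqueness at every level of friction need not select any equilibrium of the frictionless game.

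The elements of $\V$ are called \emph{Nash equilibrium payoffs} in \cite{DF}, following \cite{BCR}. The sets $\Vex$ and $\V$ are open-loop analogues of the raw set value and the set value of \cite{FRZ,QZ}. Weak equilibria are familiar from mean field games \cite{CDL}, where some of them are not mixtures of strong ones \cite[Remark 7.1]{La}. In our example such an equilibrium is forced by an approximation that leaves no choice. For finite games, realization theorems for sets of equilibria or payoffs are proved in \cite{Da,LSV,VV}, and these sets are compact and semi-algebraic. We know of no earlier realization theorem for games of singular control, and of no earlier example with $\Vlip\cap\Vex=\emptyset$ in the submodular setting.

\subsection{Our results}
The construction has two parts.

\smallskip
\emph{A monotone recursion.} We build increasing random maps of the plane which act at a sequence of times decreasing to zero. On the antidiagonal an increasing map can have arbitrary dynamics, an idea due to Smale \cite{Sm}. There the maps carry a binary sequence and a sign. The sign is flipped at random, as in Tsirelson's equation \cite{Ts,Y}, and some prefixes of the sequence reset it. An adapted solution carrying a given sequence exists exactly when there are infinitely many resets. This is the source of the analytic sets.

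\smallskip
\emph{A game that executes the recursion.} Irreversibility allows a control to store a number, and four such controls carry out the recursion. A fifth detects the speed limit: faced with a ramp steeper than $n$, it starts early and finishes late. These two errors have opposite signs, so increasing targets can use them to overwrite the stored state. This gives uniqueness for each finite $n$. To obtain smooth and uniformly convex costs, we give each control to two players who imitate each other. A static imitation device of this kind is used in \cite{EPRY}. As in \cite{LSV,VV}, costs are finally adjusted through terms which a player cannot influence.

\subsection{Organization of the paper}
Section \ref{s2} defines the games and proves the restrictions on the three sets. Section \ref{s3} solves the recursion, and Section \ref{s4} builds the game. The main theorems are proved in Section \ref{s5}.

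\subsection{Notations}
Vectors are ordered componentwise, and $\mathbf1=(1,\dots,1)$. We write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives. Fix a smooth $\kappa$ with $\kappa=0$ on $(-\infty,0]$, $\kappa=1$ on $[1,\infty)$, and $0<\kappa'\le2$ on $(0,1)$. Fix a smooth, odd, nondecreasing $\chi$ with $\chi(x)=x$ for $|x|\le3/4$ and $\chi(x)=1$ for $x\ge1$. The function $\chi_2(x):=2\chi(x/2)$ takes values in $[-2,2]$ and is the identity on $[-3/2,3/2]$. It acts on vectors componentwise.

\section{The Monotone-Follower Game and Its Payoff Sets}\label{s2}

\subsection{Definition of the Game}
Let $W$ be the canonical process on the Wiener space over $[0,1]$, with augmented filtration $(\F_t)$. Set $t_k:=1/(k+1)$. For $k\ge1$, \emph{stage $k$} is the interval $[t_k,t_{k-1}]$, with length $\ell_k$ and midpoint $s_k$. Thus stages with a larger index come earlier. Define
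$$
\sigma(t):=\sum_{k\ge1}e^{-k}\kappa'\big(4(t-t_k)/\ell_k\big),\qquad Z_t:=\int_0^t\sigma\,dW,\qquad L_t:=(t,W_t,Z_t).
$$
Then $\sigma\in C_b^\infty$, and $Z$ equals $\zeta_k:=Z_{s_k}$ throughout the last three quarters of stage $k$.

Let $\HH$ be the separable Hilbert space with norm $\|V\|^2:=\E[\int_0^1|V_t|^2dt+|V_1|^2]$. Let $\LL(\infty)$ be the set of adapted, c\`adl\`ag, nonnegative, nondecreasing processes in $\HH$. For $n\in\N=\{1,2,\dots\}$, let $\LL(n)$ consist of those that start at $0$ and have $n$-Lipschitz coordinates. Dimensions will be clear from the context. These sets are convex. They are also closed in $\HH$, as one sees by extracting an a.e.\ convergent subsequence and taking right limits.

\begin{assumption}\label{ass}
The costs are given by \eqref{cost}, where $\vartheta^i\in\R^d$, the functions $\Theta^i$ and $c^i$ are $C_b^\infty$ on $\R^3\times\R^{(N-1)d}$, and $\Theta^i(l,\cdot)$ is nondecreasing.
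\end{assumption}

The \emph{monotone-follower game} has strategy sets $\LL(\infty)$, and the \emph{$n$-Lipschitz game} has strategy sets $\LL(n)$. Strategies outside $\HH$ would have infinite cost. We write $C^i(L,\bA)$ for the expression inside the expectation in \eqref{cost}, and we set $\mathbf C:=(C^i)_i$ and $\J:=(\J^i)_i$.

These are games in the sense of \cite{DF}, with price of control $f^i\equiv\mathbf1$ and terminal cost $\frac12|a^i-\vartheta^i|^2-\mathbf1\cdot a^i$. After adding constants to make the costs nonnegative, they satisfy the hypotheses of Theorems 2.3 and 3.1 there, as well as Assumption 4.1. From \cite{DF} we use only that, for every $n\le\infty$, the best-reply map is increasing and a Nash equilibrium exists.

\begin{definition}
A profile is an $\eps$-equilibrium if no player can lower her cost by more than $\eps$ with a deviation in $\LL(\infty)$. We denote by
\begin{itemize}
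\item $\Vex$ the set of vectors $\J(\bA)$, with $\bA$ a Nash equilibrium of the monotone-follower game;
\item $\Vlip$ the set of limits of $\J(\bA^j)$, with $\bA^j$ an equilibrium of the $n_j$-Lipschitz game and $n_j\to\infty$;
\item $\V$ the set of limits of $\J(\bA^j)$, with $\bA^j$ an $\eps_j$-equilibrium and $\eps_j\to0$.
\end{itemize}
\end{definition}

The best reply $R^i_n(\bA)$ in $\LL(n)$ is the projection in $\HH$ of the process equal to $\Theta^i(L_t,A_t^{-i})$ for $t<1$ and to $\vartheta^i$ at $t=1$. Hence $\bR_n:=(R^i_n)_i$ is Lipschitz, and a strategy $V\in\LL(n)$ costs at least $\frac12\|V-R^i_n(\bA)\|^2$ more than the best reply. By truncation, all coordinates of $\bR_n$ are bounded by a constant $M$ independent of $n$. Also, $\J$ is Lipschitz on bounded subsets of $\HH$. It follows that $\bA^j$ are $\eps_j$-equilibria for some $\eps_j\to0$ if and only if
\begin{equation}\label{asy}
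\|\bA^j-\bR_n(\bA^j)\|\longrightarrow0
\end{equation}
holds with $n=\infty$. Replacing $\bA^j$ by $\bR_n(\bA^j)$ preserves \eqref{asy} and the limit costs, so such sequences may be assumed bounded by $M$.

\subsection{Restrictions on the Payoff Sets}

\begin{theorem}\label{nec}
Under Assumption \ref{ass}, for any $N\ge2$ and $d\ge1$:
\begin{enumerate}
\item $\V$ is compact and convex, and $\Vex$ is a nonempty analytic subset of $\V$.
\item There is a constant $C$ such that every equilibrium of the $n$-Lipschitz game is a $C/n$-equilibrium. The set $\Vlip$ is a nonempty compact subset of $\V$.
\item If the monotone-follower game has a unique Nash equilibrium, then every sequence of $\eps_j$-equilibria with $\eps_j\to0$ converges to it in $\HH$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of Claim 1.} The fixed points of $\bR_\infty$ form a nonempty closed subset of $\HH$. Their continuous image $\Vex$ is therefore analytic, and it lies in $\V$. The set $\V$ is bounded, and it is closed by a diagonal argument.

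Let $\bA,\tilde\bA\le M$ be $\eps$-equilibria and let $\lambda\in(0,1)$. Choose $O_\delta\in\F_\delta$ with probability $\lambda$. Let $\bA^\delta$ vanish before time $\delta$, and afterwards equal $\bA$ on $O_\delta$ and $\tilde\bA$ on $O_\delta^c$. For bounded $\xi$, Blumenthal's law gives $\E[\xi|\F_\delta]\to\E\xi$ in $L^1$, and so $\E[1_{O_\delta}\xi]\to\lambda\E\xi$ as $\delta\to0$. Thus $\J(\bA^\delta)\to\lambda\J(\bA)+(1-\lambda)\J(\tilde\bA)$.

Consider a deviation $V\le M$ of player $i$ from $\bA^\delta$. Up to $O(\delta)$, its expected gain on $O_\delta$ is the gain of the deviation $1_{\{t\ge\delta\}}(1_{O_\delta}V_t+1_{O_\delta^c}A^i_t)$ from $\bA$. The same holds on $O_\delta^c$ with $\tilde\bA$. Hence $\bA^\delta$ is a $(2\eps+O(\delta))$-equilibrium, and $\V$ is convex.

\smallskip\noindent
\emph{Proof of Claim 2.} Since gains are bounded, we may assume $\delta:=M/n<1$. Let $V\in\LL(\infty)$ with $V\le M$. Put $U_t:=0$ for $t<0$, $U_t:=V_t$ on $[0,1-\delta)$, and $U_t:=\E[V_1|\F_{1-\delta}]$ on $[1-\delta,1]$. Then $\tilde V_t:=\delta^{-1}\int_{t-\delta}^tU_s\,ds$ belongs to $\LL(n)$, and
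$$
\int_0^1|\tilde V_t-V_t|\,dt\le2dM\delta,\qquad\tilde V_1=\E[V_1|\F_{1-\delta}].
$$
By Jensen's inequality for the terminal cost, $\J^i(\tilde V,A^{-i})\le\J^i(V,A^{-i})+C/n$ for every $A^{-i}$. This proves the first assertion and the inclusion $\Vlip\subset\V$. Lipschitz equilibria exist and have uniformly bounded costs, so $\Vlip$ is nonempty. It is closed by a diagonal argument.

\smallskip\noindent
\emph{Proof of Claim 3.} We use the sandwich argument of \cite{MR}. The iterates $\bR_\infty^m(0)$ and $\bR_\infty^m(M\mathbf1)$ converge monotonically, hence in $\HH$. Their limits are fixed points, so both equal the equilibrium. If $\bA^j\le M$ satisfies \eqref{asy}, then $\bR_\infty^m(\bA^j)$ lies between these iterates, and $\|\bA^j-\bR_\infty^m(\bA^j)\|\to0$ for fixed $m$. Let $j\to\infty$ and then $m\to\infty$.
\end{proof}

\section{A Monotone Random Recursion}\label{s3}

In this section and the next, we fix a compact convex set $P\subset\R^N$, an analytic set $E\subset P$, a point $e\in E$, and a sequence $(v_n)$ in $P$.

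\subsection{Coding of the Payoffs}
Choose $D_0>0$ with $P\subset[-D_0,D_0]^N$. Set $w_0:=-D_0\mathbf1$, and $w_k:=0$ for odd $k$. For $j\ge0$ and $1\le i\le N$, let $w_{2(jN+i)}$ be $2^{-j}D_0$ times the $i$-th unit vector. Then
$$
\pi(z):=w_0+\sum_{k\ge1}z_kw_k
$$
maps $\{0,1\}^\N$ continuously onto the cube, and $\eta_m:=\sum_{k>m}|w_k|\le C2^{-m/(2N)}$. Let $K:=\pi^{-1}(P)$. Choose $z^e,z^n\in K$ with $\pi(z^e)=e$ and $\pi(z^n)=v_n$.

Every analytic subset of $\{0,1\}^\N$ is the projection of a $G_\delta$ subset of $\{0,1\}^\N\times\{0,1\}^\N$; see \cite[Section 14.A]{Ke}. Since $\pi$ ignores the odd digits, they can serve as the second factor. We obtain a $G_\delta$ set $G\subset K$ with $\pi(G)=E\setminus\{e\}$.

Write $z|k$ for the prefix of $z$ of length $k$, and $\nu^-$ for the word $\nu$ without its last digit. There is a set $\mathcal M$ of finite words such that
\begin{equation}\label{marked}
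G=\{z:\ z|k\in\mathcal M\text{ for infinitely many }k\}.
\end{equation}
This is classical \cite{Lw}. Write $G=\bigcap_jG_j$ with $G_j$ open and decreasing and $G_0$ the whole space. Let $j(\nu)$ be the largest $j\le|\nu|$ such that all extensions of $\nu$ lie in $G_j$, and take $\mathcal M:=\{\nu:j(\nu)>j(\nu^-)\}$. If $G=\emptyset$, we take $\mathcal M=\emptyset$.

The \emph{grid} of stage $k$ is $h_k\mathbb Z$, where $h_k:=2^{-k-2}$. To the words $\nu$ of length $k$ assign pairwise disjoint closed grid cells $J_\nu$. We place $J_\nu$ in $[-\frac12,-\frac14]$ if $\nu$ ends in $0$, and in $[\frac14,\frac12]$ otherwise. Let $\iota_\nu:[-1,1]\to J_\nu$ be the increasing affine bijection. Put
$$
\gamma_\nu(\theta):=(\iota_\nu(\theta),-\iota_\nu(\theta)),\qquad\bot:=(-1,-1),\qquad\top:=(1,1),
$$
$$
\mathcal W_k:=\{z|k:z\in K\},\qquad\K_k:=\{\bot,\top\}\cup\{\gamma_\nu(\theta):\nu\in\mathcal W_k,\ |\theta|\le1\}.
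$$
We say that $\gamma_\nu(\theta)$ has \emph{label} $\nu$ and \emph{phase} $\theta$. Let $\K_k^\circ\subset\K_k$ consist of $\bot$, $\top$ and the points with phase $\pm1$.

\subsection{The Recursion and Its Adapted Solutions}
Let $q_k:=\int_{t_k}^{t_{k-1}}\sigma^2dt$. For $k\ge2$, define $\lambda_k>0$ by $\lambda_k^2=k(1/q_k+1/q_{k-1})$.

\begin{lemma}\label{maps}
For each $k\ge2$ there are a map $\Phi_k\in C_b^\infty(\R^2\times\R;[-1,1]^2)$, nondecreasing in its first variable, and a smooth $\varsigma_k:\R\to[-1,1]$ with $\varsigma_k(\zeta+1/\lambda_k)=-\varsigma_k(\zeta)$, such that:
\begin{enumerate}
\item For every $\zeta$, the map $\Phi_k(\cdot,\zeta)$ fixes $\bot$ and $\top$, and it sends $\gamma_\nu(\theta)$, for $\nu\in\mathcal W_k$, to a point with label $\nu^-$. The new phase is $1$ if $\nu\in\mathcal M$. It is $\varsigma_k(\zeta)\theta$ if $\nu\notin\mathcal M$ and $\theta=\pm1$.
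\item For every $\F_{t_k}$-measurable $X$ with values in $\R^2$,
$$
\PP\big[\Phi_k(X,\zeta_k)\in\K^\circ_{k-1}\text{ and }|\varsigma_k(\zeta_k)|=1\big]\ge1-2^{-k}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y:=\cos(\pi\lambda_k\zeta)$, where $\pi$ is here the usual constant. For $M_1\ge8$, set $\varsigma_k(\zeta):=\chi(M_1y)$ and
$$
Q\big(h_k(j+u),\zeta\big):=h_k\Big(j+\kappa\big(M_1(u-\tfrac12-\tfrac y4)\big)\Big),\qquad j\in\mathbb Z,\ u\in[0,1].
$$
The rounding map $Q$ is smooth with bounded derivatives. It is nondecreasing in its first variable and fixes the grid points.

Fix $\nu_*\in\mathcal W_{k-1}$. Using cutoff functions around the disjoint cells, choose $F\in C_b^\infty(\R^2)$ such that, for $\nu\in\mathcal W_k$ and $|\theta|\le1$,
$$
F(\iota_\nu(\theta),\zeta)=\begin{cases}\iota_{\nu^-}(1),&\nu\in\mathcal M,\\ \iota_{\nu^-}(\varsigma_k(\zeta)\theta),&\nu\notin\mathcal M,\end{cases}
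$$
and such that $F(p,\zeta)=\iota_{\nu_*}(1)$ at all remaining grid points $p$. Choose $M_2\ge\sup|\partial_pF|$ with $M_2h_k\ge1+\sup|F|$. With $p:=Q(x^1,\zeta)$ and $p':=Q(-x^2,\zeta)$, define
$$
\Phi_k(x,\zeta):=\Big(\chi\big(M_2(p-p')+F(p,\zeta)\big),\ \chi\big(M_2(p-p')-F(p,\zeta)\big)\Big).
$$
Both components increase with $p$ and decrease with $p'$, so $\Phi_k$ is nondecreasing in $x$. If $p$ and $p'$ are distinct grid points, the value is $\top$ or $\bot$ according to the sign of $p-p'$. If $p=p'$ and $|F(p,\zeta)|\le\frac12$, the value is $(F(p,\zeta),-F(p,\zeta))$. Since $Q$ maps each cell into itself, Claim 1 follows.

The same two cases show that the event in Claim 2 occurs whenever $p,p'$ are grid points and $|\varsigma_k(\zeta_k)|=1$. This can fail only if $y$ lies in one of three intervals, determined by $X$, of length at most $4/M_1$. Given $\F_{t_k}$, the variable $\lambda_k\zeta_k$ is Gaussian with variance at least $1$, so its density modulo $2$ is bounded by an absolute constant. The probability of failure is thus $O(M_1^{-1/2})$, uniformly in $X$. Take $M_1$ large.
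\end{proof}

\begin{lemma}\label{shift}
Fix $j\ge1$. For $m>j$, let $\theta_m$ be $\F_{t_m}$-measurable with $|\theta_m|\le1$. Then $\Pi_m:=\theta_m\prod_{k=j+1}^m\varsigma_k(\zeta_k)$ converges to $0$ weakly in $L^2(\PP)$.
\end{lemma}

\begin{proof}
Let $T_m$ be the translation of Wiener space by $\int_0^\cdot u_m\,dt$, where
$$
u_m:=\lambda_m^{-1}\sigma\,\big(q_m^{-1}1_{[t_m,t_{m-1}]}-q_{m-1}^{-1}1_{[t_{m-1},t_{m-2}]}\big).
$$
It adds $1/\lambda_m$ to $\zeta_m$, and changes neither the other $\zeta_k$ nor the path before $t_m$. Hence $\Pi_m\circ T_m=-\Pi_m$ a.s. Since $\int u_m^2dt=1/m$, the translations tend to zero uniformly, and the Cameron--Martin densities tend to $1$ in $L^1$. For a bounded Lipschitz function $\xi$ on Wiener space, we get
$$
\E[\xi\Pi_m]=\E[(\xi\Pi_m)\circ T_m]+o(1)=-\E[\xi\Pi_m]+o(1).
$$
Such functions are dense in $L^2(\PP)$.
\end{proof}

We call a sequence $(X_k)_{k\ge1}$ \emph{adapted} if each $X_k$ is $\F_{t_k}$-measurable.

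\begin{theorem}\label{rec}
The adapted solutions of
\begin{equation}\label{Rinf}
X_{k-1}=\Phi_k(X_k,\zeta_k),\qquad k\ge2,
\end{equation}
are the constant $\bot$, the constant $\top$, and, for each $z\in G$, exactly one solution in which $X_k$ has label $z|k$ for all $k$.
\end{theorem}

\begin{proof}
\textit{(Step 1) The labels are deterministic.}
Let $X$ be an adapted solution. By Lemma \ref{maps}(2) and the Borel--Cantelli lemma, a.s.\ $X_k\in\K_k$ for all large $k$. By Lemma \ref{maps}(1), this then holds for all $k$. Moreover, $X$ is constantly $\bot$, constantly $\top$, or labelled by the prefixes of one sequence $z$, which lies in $K$ because $K$ is closed. The alternative that occurs, and $z$, are determined by $(X_k)_{k\ge m}$ for every $m$. By Blumenthal's law they are deterministic.

\smallskip\noindent
\textit{(Step 2) Each $z\in G$ carries exactly one solution.}
Whenever $k\ge2$ and $z|k\in\mathcal M$, we must have $X_{k-1}=\gamma_{z|(k-1)}(1)$. By \eqref{marked} this prescribes infinitely many terms, and \eqref{Rinf} determines the others. The resulting sequence is an adapted solution.

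\smallskip\noindent
\textit{(Step 3) No $z\in K\setminus G$ carries a solution.}
Suppose that it carries one, with phases $\theta_k$. Choose $j\ge3$ such that $z|k\notin\mathcal M$ for all $k>j$. By Lemma \ref{maps}(2), with probability at least $1-2^{-j}\ge7/8$ we have $|\theta_k|=1$ for all $k\ge j$. On this event $\theta_j=\Pi_m$ for every $m>j$. Thus $\E[\theta_j\Pi_m]\ge3/4$, which contradicts Lemma \ref{shift}.
\end{proof}

The Lipschitz games will execute a truncated recursion. With $\hat x_k:=\gamma_{z^{k+1}|k}(1)$, it reads
\begin{equation}\label{Rn}
X_{k-1}=\begin{cases}\Phi_k(X_k,\zeta_k),&k<n,\\ \hat x_{k-1},&k\ge n,\end{cases}\qquad k\ge2.
\end{equation}
For finite $n$ it has exactly one solution, which is adapted. For $n=\infty$ it is \eqref{Rinf}.

To read off payoffs, choose $\beta_k\in C_b^\infty(\R^2;[0,1])$ with $\beta_k(\bot)=\beta_k(\top)=z^e_k$, and with $\beta_k(x,-x)$ equal to $0$ on $[-\frac12,-\frac14]$ and to $1$ on $[\frac14,\frac12]$. We use only two different functions, one for each value of $z^e_k$. For a sequence $X$ in $\R^2$, set
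$$
\mathsf p(X):=w_0+\sum_{k\ge1}\beta_k(X_k)w_k.
$$
Suppose that $X_m\in\K_m$ and that \eqref{Rinf} holds for $2\le k\le m$. Then Lemma \ref{maps}(1) gives
\begin{equation}\label{read}
|\mathsf p(X)-\pi(z)|\le\eta_m,
\end{equation}
where $z\in K$ is any extension of the label of $X_m$, or $z=z^e$ if $X_m\in\{\bot,\top\}$.

\section{A Submodular Game That Executes the Recursion}\label{s4}

\subsection{Five Auxiliary Control Problems}
We introduce five scalar controls, called \emph{registers}. Registers 1 to 4 store numbers, and register 5 detects the speed limit. Their costs involve a smooth weight $\rho$, fixed below. It is positive on $(0,1]$ and constant on the middle half of each stage. Set
$$
\tau_k:=\frac{\ell_k}{20(k+1)},\qquad I_k:=[s_k-4\tau_k,s_k-\tau_k],\qquad I_k':=[s_k+\tau_k,s_k+4\tau_k].
$$

\smallskip
\emph{Cycles.} A cycle $(\alpha,\alpha',\tau)$ occupies the interval $[\alpha,\alpha'+\tau]$. Its \emph{writing window} is $[\alpha,\alpha+3\tau]$, and its \emph{holding window} is $[\alpha+3\tau,\alpha']$. Cycle $k$ is given by
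\begin{align*}
(\alpha,\alpha',\tau)&=(s_{k+1}+\tau_{k+1},\ s_k,\ \tau_{k+1})&&\text{for registers 1 and 2,}\quad k\ge1,\\
(\alpha,\alpha',\tau)&=(s_k-4\tau_k,\ s_k+4\tau_k,\ \tau_k)&&\text{for registers 3 and 4,}\quad k\ge2.
\end{align*}
The cycles of one register are disjoint and lie in $(0,1)$. In cycle $k$, registers 1 and 2 write on $I'_{k+1}$, and their holding window contains $t_k$ and $I_k$. Registers 3 and 4 write on $I_k$, and their holding window contains $s_k$ and $I_k'$.

The \emph{baselines} are
$$
\mu^r(t):=\sum_{\text{cycles of }r}\frac\tau2\,\kappa\Big(\frac{t-\alpha'}\tau\Big)\quad(r\le4),\qquad
\mu^5(t):=\int_0^t\sum_{k\ge1}(k+1)\,\kappa\Big(5-\frac{|s-s_k|}{\tau_k}\Big)ds.
$$
They are nondecreasing, smooth on $(0,\infty)$, and bounded by $1/2$. The first four are $1$-Lipschitz. The fifth rises by at most $\ell_k/2$ in stage $k$.

\smallskip
\emph{Storing a value.} Consider a cycle of a register $r\le4$ and a value $y\in[-2,2]$. For $t$ in the cycle, put $u:=(t-\alpha)/\tau$ and $\delta_y:=\tau(3+y)/12<\tau/2$, and define
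\begin{align*}
U^y(t)&:=\max\{\mu^r(t),\ \mu^r(\alpha)+\delta_y\kappa(u)\},&
\tilde U^y(t)&:=\mu^r(t)+\delta_y\big(\kappa(u)-\kappa(u-2)\big),\\
H(y)&:=\int_\alpha^{\alpha'+\tau}\rho\,(U^y-\tilde U^y)\,dt,&
\psi(t,y)&:=\rho(t)\tilde U^y(t)+\tau^{-1}\kappa'(u-1)H(y).
\end{align*}
The path $U^y$ rises by $\delta_y$ and then waits for the baseline to catch up. The term $H(y)$ compensates in advance for the marginal cost of waiting. We have
\begin{equation}\label{gap}
U^y(t)-\tilde U^y(t)=\begin{cases}\delta_y\kappa(u-2),&t\le\alpha',\\ \big(\delta_y-\frac\tau2\kappa(\frac{t-\alpha'}\tau)\big)^+,&t\ge\alpha'.\end{cases}
\end{equation}
So $H$ is nonnegative and nondecreasing. It is smooth near $[-2,2]$, because the catch-up time $\alpha'+\tau\kappa^{-1}((3+y)/6)$ is smooth in $y$. Therefore $\psi$ is smooth, nonnegative, and nondecreasing in $y$. Outside the writing window, $\psi=\rho\mu^r$.

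Given one value $y$ for each cycle, the \emph{standard path} storing these values equals $U^y$ on each cycle and $\mu^r$ elsewhere. It is nondecreasing and $1$-Lipschitz, and it goes from $0$ to $\mu^r(1)$. During the holding windows of cycle $k$, the stored values are recovered from the position $b\in\R^5$ by
$$
x_k(b):=\Big(\frac{12(b^r-\mu^r(s_k))}{\tau_{k+1}}-3\Big)_{r=1,2},\qquad x_k'(b):=\Big(\frac{12(b^r-\mu^r(s_k))}{\tau_k}-3\Big)_{r=3,4}.
$$

\smallskip
\emph{Instructions.} Let $t$ and $\zeta$ be the first and third coordinates of $l\in\R^3$. For $k\ge2$, set $o_k^\pm:=\kappa\big(\pm(b^5-\mu^5(t))/\tau_k\big)$. The \emph{instructions} are the components of
\begin{align}
&(1-o_k^+)\,\Phi_k(x_k(b),\zeta)+o_k^+\,\top&&\text{for registers 3 and 4 in cycle }k,\label{ins1}\\
&\chi_2\big(x_k'(b)-o_k^-\,(\top-\hat x_{k-1})\big)&&\text{for registers 1 and 2 in cycle }k-1.\label{ins2}
\end{align}
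They take values in $[-2,2]$. They are nondecreasing in $b$, since $\Phi_k\le\top$ and $\hat x_{k-1}\le\top$.

If $t$ is in a cycle of register $r\le4$, let $\Psi^r(l,b):=\psi(t,y)$, where $y$ is the instruction. For all other $t>0$, and for $r=5$, let $\Psi^r(l,b):=\rho(t)\mu^r(t)$. For $t\le0$, let $\Psi:=0$. Then $\Psi$ is nondecreasing in $b$.

\smallskip
\emph{Choice of the weight.} Take nonnegative $\varphi_k\in C_c^\infty((0,\infty))$ equal to $1$ on stage $k$ and to $0$ on the middle half of every other stage. Let $\rho:=\sum_k\rho_k\varphi_k$ with $\rho_k>0$. Since $\Psi$ depends linearly on $\rho$, we have $\Psi=\sum_k\rho_k\Psi_k$, where $\Psi_k$ is built from $\varphi_k$. Each $\Psi_k$ involves finitely many cycles and so belongs to $C_b^\infty$. Choose $\rho_k$ so that
$$
\rho_k\big(\|\varphi_k\|_{C^k}+\|\Psi_k\|_{C^k}\big)\le\eps_02^{-k}.
$$
Then $\rho$ and $\Psi$ are $C_b^\infty$, across $t=0$ as well. For small $\eps_0$,
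\begin{equation}\label{small}
\rho\le1,\qquad0\le\Psi^r\le\tfrac12,\qquad\Gamma^r(l,b):=\Psi^r(l,b)-\rho(t)b^r\ \text{ is $\tfrac13$-Lipschitz in }b.
\end{equation}

For a five-dimensional $B\in\LL(\infty)$ and $n\le\infty$, let $S_n^r(B)$ be the minimizer, over scalar $V\in\LL(n)$, of
\begin{equation}\label{aux}
\E\bigg[\int_0^1\Big(\tfrac12\rho(t)V_t^2-\Psi^r(L_t,B_t)V_t\Big)dt+\tfrac12\big(V_1-\mu^r(1)\big)^2\bigg].
\end{equation}
This functional is continuous and strictly convex. It is coercive because $\|V\|^2\le2\E[V_1^2]$ on $\LL(\infty)$. So the minimizer exists and is unique. It is the only $V\in\LL(n)$ such that
\begin{equation}\label{VI}
\E\bigg[\int_0^1\big(\rho V-\Psi^r(L,B)\big)(V'-V)\,dt+\big(V_1-\mu^r(1)\big)(V_1'-V_1)\bigg]\ge0\quad\text{for all }V'\in\LL(n).
\end{equation}
We write $S_n:=(S_n^1,\dots,S_n^5)$. To check \eqref{VI}, we use the pathwise identity
\begin{equation}\label{parts}
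\int_0^1\big(\rho V-\Psi^r(L,B)\big)(V'-V)\,dt=\int_{[0,1]}Y\,d(V'-V),\qquad Y_t:=\int_t^1\big(\rho V-\Psi^r(L,B)\big)ds,
\end{equation}
in which controls are zero before time $0$.

\subsection{Solution of the Auxiliary Problems}

\begin{lemma}\label{sensor}
The process $\Sigma^n:=S^5_n(B)$ is deterministic and does not depend on $B$. On stage $k$ it is $(k+1)$-Lipschitz and agrees with $\mu^5$ at both endpoints. If $k<n$, it equals $\mu^5$ on the whole stage. If $k\ge n$, then $\Sigma^n-\mu^5\ge\tau_k$ on $I_k$ and $\Sigma^n-\mu^5\le-\tau_k$ on $I_k'$.
\end{lemma}

\begin{proof}
Clearly $\Sigma^\infty=\mu^5$. Let $n$ be finite. For $|u|\le\ell_k/2$, the function $\omega(u):=\mu^5(s_k+u)-\mu^5(s_k)$ is odd, concave for $u\ge0$, bounded by $\ell_k/4$, and equal to $(k+1)u$ for $|u|\le4\tau_k$. Define $V(0):=0$ and
$$
V(s_k+u):=\mu^5(s_k)+\operatorname{sgn}(u)\min\{n|u|,\omega(|u|)\}.
$$
By concavity, $V\in\LL(n)$. If $k<n$, then $V=\mu^5$ on the stage. If $k\ge n$, then $V$ has slope $n$ on an interval $|u|\le u^*$, where $4\tau_k<u^*\le\ell_k/4$, and $V=\mu^5$ on the rest of the stage. On that interval $\rho$ is constant, and $V-\mu^5$ is odd in $u$ and nonpositive for $u>0$.

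Hence $Y\le0$ in \eqref{parts}, and $Y$ vanishes outside the intervals where $V$ has slope $n$. This gives \eqref{VI}. Finally, $V-\mu^5=-(k+1-n)u$ for $k\ge n$ and $|u|\le4\tau_k$, which yields the two bounds.
\end{proof}

\begin{lemma}\label{memory}
Let $r\le4$, $n\le\infty$ and $B\in\LL(\infty)$.
\begin{enumerate}
\item If the instruction of register $r$, evaluated along $(L,B)$, is a.s.\ constant in time on each writing window, then $S^r_n(B)$ is the standard path storing these values.
\item In all cases, $S^r_n(B)$ is constant on each holding window and ends at $\mu^r(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Proof of Claim 1.} Let $V$ be that standard path. Each value is known at the start of its cycle, so $V\in\LL(1)$. By the definition of $H$, the integrand of $Y$ has integral zero over each cycle, and it vanishes between cycles. Within a cycle, \eqref{gap} gives
$$
Y_t=\kappa(u-1)H(y)\quad\text{for }u\le2,\qquad Y_t=\int_t^{\alpha'+\tau}\rho\,(U^y-\tilde U^y)\,ds\quad\text{for }u\ge2.
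$$
The path $U^y$ increases only for $u\le1$ and after the catch-up time. Hence
\begin{equation}\label{compl}
Y\ge0,\qquad Y=0\quad dV\text{-a.e.},
\end{equation}
and \eqref{VI} follows from \eqref{parts}.

\smallskip\noindent
\emph{Proof of Claim 2.} Let $\mathcal I$ and $\mathcal I'$ be two functionals of the form \eqref{aux}, with a larger process in place of $\Psi^r(L,B)$ in $\mathcal I'$. Then $\mathcal I(V\wedge V')+\mathcal I'(V\vee V')\le\mathcal I(V)+\mathcal I'(V')$. By uniqueness, the minimizers are ordered, as in \cite{To}. Compare with the constant instructions $-2$ and $2$, to which the proof of Claim 1 applies. We find that $V:=S^r_n(B)$ lies between two standard paths. In particular $V\ge\mu^r$, with equality at time $1$ and at the end of each cycle.

On $[\alpha+3\tau,\alpha'+\tau]$, the running cost equals $\frac12\rho(V-\mu^r)^2$ up to a term independent of $V$. Replace $V$ on this interval by $V_{\alpha+3\tau}\vee\mu^r(t)$. The new process lies between $\mu^r$ and $V$, agrees with $V$ at both endpoints, and belongs to $\LL(n)$. Its cost is no larger, so it equals $V$. Since $\mu^r$ is constant on the holding window, so is $V$.
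\end{proof}

\begin{lemma}\label{fixed}
For every $n\le\infty$, the map $B\mapsto(x_k(B_{t_k}))_{k\ge1}$ is a bijection from the fixed points of $S_n$ onto the adapted solutions of \eqref{Rn}.
\end{lemma}

\begin{proof}
Suppose that $B^5=\Sigma^n$ and that $B^1,\dots,B^4$ are constant on their holding windows. By Lemmas \ref{sensor} and \ref{memory}, this is true on the range of $S_n$. Put $X_k:=x_k(B_{t_k})$ and $X_k':=x_k'(B_{s_k})$. Along $(L,B)$, we have $Z=\zeta_k$ and $o_k^+=1_{\{k\ge n\}}$ on $I_k$, and $o_k^-=1_{\{k\ge n\}}$ on $I_k'$. So the instructions \eqref{ins1} and \eqref{ins2} are constant on their writing windows. They equal, respectively,
\begin{equation}\label{values}
\begin{aligned}
&\Phi_k(X_k,\zeta_k)\quad\text{and}\quad\chi_2(X_k')&&\text{if }k<n,\\
&\top\quad\text{and}\quad\chi_2(X_k'-\top+\hat x_{k-1})&&\text{if }k\ge n.
\end{aligned}
\end{equation}
By Lemma \ref{memory}, the first four coordinates of $S_n(B)$ are the standard paths storing these values.

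If $B=S_n(B)$, these values are $X_k'$ and $X_{k-1}$. Then $X$ solves \eqref{Rn}, with $X_k'=X_{k-1}$ for $k<n$ and $X_k'=\top$ for $k\ge n$. In particular, $X$ determines $B$.

Conversely, given an adapted solution $X$, define $X'$ in this way. Let $B$ consist of the corresponding standard paths and $\Sigma^n$. Both $X_k'$ and $X_{k-1}$ are known at the left endpoint of $I_k$, so $B$ is adapted. By \eqref{values}, it is a fixed point.
\end{proof}

\subsection{Definition of the Game and Its Equilibria}
Assume now that $N\ge2$ and $Nd\ge10$. List the $Nd$ scalar coordinates by going through the players cyclically. For $r\le5$, those in positions $2r-1$ and $2r$ are the two \emph{copies} of register $r$. They have different owners. For each player $i$ and each $r$, select a copy which $i$ does not own. The selected coordinates form a vector $b_i\in\R^5$ that depends only on $a^{-i}$.

If $i$ owns a copy of register $r$, let the corresponding components of $\Theta^i$ and $\vartheta^i$ be
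$$
(1-\rho(t))\,\chi_2(b_i^r)+\Psi^r(l,b_i)\qquad\text{and}\qquad\mu^r(1).
$$
For unused coordinates, let both be $0$. Define
\begin{align*}
c^i(l,a^{-i}):={}&w_0^i+\sum_{k\ge1}\frac{w^i_k}{\tau_k}\,\kappa'\Big(2+\frac{t-s_k}{\tau_k}\Big)\beta_k\big(x_k(b_i)\big)\\
&-\frac12\sum_{r:\ i\text{ owns a copy of }r}\big(\Psi^r(l,b_i)-\rho(t)\chi_2(b_i^r)\big)^2.
\end{align*}
The $w_k$ decay exponentially, $1/\tau_k$ grows polynomially, and there are only two functions $\beta_k$. Thus $c^i\in C_b^\infty$, and the game satisfies Assumption \ref{ass}.

Running targets are at most $5/2$, and terminal targets are at most $1/2$. Replacing a coordinate $V$ by $V\wedge\frac32$ therefore raises the owner's running cost by at most $(V_1-\frac32)^+$, and lowers her terminal cost by at least this amount. Hence best replies take values in $[0,\frac32]$, where $\chi_2$ is the identity. Their unused coordinates vanish.

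Write $[B]$ for the profile in which both copies of register $r$ equal $B^r$ and the unused coordinates vanish. If $B$ is in the range of some $S_n$, or consists of standard paths and some $\Sigma^n$, then
\begin{equation}\label{payoff}
\mathbf C(L,[B])=\mathsf p\big((x_k(B_{t_k}))_{k\ge1}\big).
\end{equation}
Indeed, the terminal costs vanish and the last sum in $c^i$ cancels the tracking costs. The function $\tau_k^{-1}\kappa'(2+(t-s_k)/\tau_k)$ has integral $1$ and is supported in $I_k$, where $x_k(B_t)=x_k(B_{t_k})$.

\begin{lemma}\label{twins}
The game has the following properties.
\begin{enumerate}
\item For $n\le\infty$, its Nash equilibria with strategy sets $\LL(n)$ are exactly the profiles $[B]$ with $B=S_n(B)$.
\item If $\bA^j$ satisfies \eqref{asy}, there are $B^{(j)}$ in the range of $S_n$ such that $\|\bA^j-[B^{(j)}]\|\to0$ and $\|B^{(j)}-S_n(B^{(j)})\|\to0$.
\end{enumerate}
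\end{lemma}

\begin{proof}
We begin with Claim 2. We may assume that $\bA^j$ is in the range of $\bR_n$, and we drop the index $j$. Let $U$ be a copy of register $r$ owned by $i$, and let $U'$ be the other copy. The running target of $U$ is $U'+\Gamma^r(L,b_i)$. The variational inequality of the projection and \eqref{asy} give
\begin{equation}\label{VI2}
\E\bigg[\int_0^1\big(U-U'-\Gamma^r(L,b_i)\big)(V'-U)\,dt+\big(U_1-\mu^r(1)\big)(V_1'-U_1)\bigg]\ge-o(1),
\end{equation}
uniformly over $V'\in\LL(n)$ with $V'\le\frac32$.

\smallskip\noindent
\textit{(Step 1) The two copies agree asymptotically.}
Let $D^r$ be the difference of the copies of register $r$. Then $|b_i-b_{i'}|\le|D|$ for all players $i,i'$. Take $V'=U'$ in \eqref{VI2}, and add the same inequality with the copies exchanged. By \eqref{small},
$$
\E\bigg[2\int_0^1(D^r_t)^2dt+(D^r_1)^2\bigg]\le\frac13\,\E\int_0^1|D_t|\,|D^r_t|\,dt+o(1).
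$$
Summing over $r$ and using $\sum_r|D^r|\le3|D|$, we obtain $\|D\|\to0$.

\smallskip\noindent
\textit{(Step 2) Reduction to the auxiliary problems.}
Let $\tilde B$ be the vector of first copies. By Step 1, \eqref{VI2} says that \eqref{VI} holds up to $o(1)$ with $B=\tilde B$ and $V=\tilde B^r$, uniformly over $V'\le\frac32$. Test it with $S_n^r(\tilde B)\le\frac12$, and add the exact inequality for $S^r_n(\tilde B)$ tested with $\tilde B^r$. This yields
$$
\E\bigg[\int_0^1\rho\,\big|\tilde B-S_n(\tilde B)\big|^2dt+\big|\tilde B_1-S_n(\tilde B)_1\big|^2\bigg]\longrightarrow0.
$$
Since $\rho>0$ on $(0,1]$ and the processes are bounded, $\|\tilde B-S_n(\tilde B)\|\to0$. Put $B^{(j)}:=S_n(\tilde B)$. As $\Psi$ is Lipschitz, the approximate inequality also holds with $B^{(j)}$ in place of $\tilde B$. Repeating the argument gives $\|B^{(j)}-S_n(B^{(j)})\|\to0$.

\smallskip\noindent
\textit{(Step 3) Exact equilibria.}
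Apply Steps 1 and 2 to a constant sequence. They show that an equilibrium has $D=0$ and $\tilde B=S_n(\tilde B)$. Conversely, if $B=S_n(B)$, then $B\le\frac12$, and the variational inequalities for the best replies to $[B]$ are precisely \eqref{VI}.
\end{proof}

\begin{lemma}\label{pathwise}
Let $1\le m<n\le\infty$. Suppose that $B^5=\Sigma^n$ and that $B^1,\dots,B^4$ are standard paths. Suppose also that, in every cycle starting after $t_m$, the instruction along $(L,B)$ equals the stored value on the writing window. Then a.s., for every $i$ and every nonnegative nondecreasing c\`adl\`ag path $V$,
$$
C^i(L,V,[B]^{-i})\ge C^i(L,[B])-7t_{m-1}.
$$
\end{lemma}

\begin{proof}
By truncation we may assume $V\le\frac32$. Let $Y^r_t:=\int_t^1(\rho B^r-\Psi^r(L,B))\,ds$. Its integrand is at most $\frac12$ in absolute value. Every cycle meeting $[t_{m-1},1]$ starts after $t_m$, so $(Y^r,B^r)$ satisfies \eqref{compl} on that interval. For $r=5$ this holds because $Y^5=0$ there. Hence $Y^r\ge-\frac12t_{m-1}$ on $[0,1]$. Since $B^r_{t_{m-1}}\le t_{m-1}$, we also have $\int Y^rdB^r\le\frac12t_{m-1}$. By convexity and \eqref{parts}, the gain on each copy is at most $\frac54t_{m-1}$. A player owns at most five copies and gains nothing on unused coordinates.
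\end{proof}

\section{Realization of Payoff Sets and Weak Limits of Lipschitz Equilibria}\label{s5}

\subsection{Characterization of the Payoff Sets}

\begin{theorem}\label{main}
Let $N\ge2$ and $Nd\ge10$. Let $P\subset\R^N$ be compact and convex, let $E\subset P$ be nonempty and analytic, and let $(v_n)$ be a sequence in $P$. There are a game satisfying Assumption \ref{ass} and a constant $C$ such that:
\begin{enumerate}
\item $\Vex=E$ and $\V=P$;
\item for each $n\in\N$, the $n$-Lipschitz game has a unique Nash equilibrium $\bA^n$, and
$$|\J(\bA^n)-v_n|\le C2^{-n/(2N)}.$$
\end{enumerate}
Consequently, for such $N$ and $d$, a triple $(E,\Lambda,P)$ equals $(\Vex,\Vlip,\V)$ for some game satisfying Assumption \ref{ass} if and only if $P$ is compact and convex, $E\subset P$ is nonempty and analytic, and $\Lambda\subset P$ is nonempty and compact.
\end{theorem}

\begin{proof}
Consider the game of Section \ref{s4}. By Lemmas \ref{fixed} and \ref{twins}, its equilibria with strategy sets $\LL(n)$ correspond bijectively to the adapted solutions $X$ of \eqref{Rn}. By \eqref{payoff}, the realized cost vector is $\mathsf p(X)$.

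\smallskip\noindent
\textit{(Step 1) $\Vex=E$.}
We use Theorem \ref{rec}. The two constant solutions give $\mathsf p(X)=e$, and the solution labelled by $z\in G$ gives $\mathsf p(X)=\pi(z)$. So $\Vex=\{e\}\cup\pi(G)=E$.

\smallskip\noindent
\textit{(Step 2) The Lipschitz games.}
For finite $n$, the solution of \eqref{Rn} is unique. If $n\ge2$, then $X_{n-1}=\hat x_{n-1}$ has label $z^n|(n-1)$. By \eqref{read},
\begin{equation}\label{lipcost}
|\mathbf C(L,\bA^n)-v_n|\le\eta_{n-1}\quad\text{a.s.}
\end{equation}

\smallskip\noindent
\textit{(Step 3) $P\subset\V$.}
Fix $z\in K$ and $m\ge1$. Set $X_k:=\gamma_{z|k}(1)$ for $k\ge m$, and define $X_{m-1},\dots,X_1$ by \eqref{Rinf}. Let $B$ consist of $\mu^5$ and of the standard paths storing $X_k$ in registers 1 and 2 and $X_k':=X_{k-1}$ in registers 3 and 4. This process is adapted. By \eqref{values}, Lemma \ref{pathwise} applies with $n=\infty$, so $[B]$ is a $7t_{m-1}$-equilibrium. By \eqref{read} and \eqref{payoff}, its cost is within $\eta_m$ of $\pi(z)$. Letting $m\to\infty$ gives $\pi(z)\in\V$.

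\smallskip\noindent
\textit{(Step 4) $\V\subset P$.}
Let $\bA^j$ be $\eps_j$-equilibria with $\eps_j\to0$ and $\J(\bA^j)\to v$. Take $B^{(j)}$ from Lemma \ref{twins}(2) with $n=\infty$, and put $X^j_k:=x_k(B^{(j)}_{t_k})$. By \eqref{payoff}, $\E[\mathsf p(X^j)]\to v$.

The storing registers of $B^{(j)}$ and of $S_\infty(B^{(j)})$ are constant on their holding windows, and the latter store the values \eqref{values}. These windows have positive length, and $\chi_2\circ\Phi_k=\Phi_k$. Hence $\|B^{(j)}-S_\infty(B^{(j)})\|\to0$ implies
\begin{equation}\label{approxrec}
X^j_{k-1}-\Phi_k(X^j_k,\zeta_k)\longrightarrow0\quad\text{in }L^2(\PP),\qquad k\ge2.
\end{equation}
Fix $m$. Let $\tilde X^j_k:=X^j_k$ for $k>m$, and define the remaining terms by \eqref{Rinf}. Since each $\Phi_k$ is Lipschitz, \eqref{approxrec} gives $\E[\mathsf p(\tilde X^j)]\to v$. By Lemma \ref{maps}(2), $\tilde X^j_m\in\K_m$ with probability at least $1-2^{-m}$. Using the convexity of $P$, the bound \eqref{read}, and the boundedness of $\mathsf p$, we get
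$$
\operatorname{dist}(v,P)\le\limsup_j\E\big[\operatorname{dist}(\mathsf p(\tilde X^j),P)\big]\le\eta_m+C2^{-m}.
$$
As $m$ is arbitrary, $v\in P$.

\smallskip\noindent
\textit{(Step 5) The characterization.}
Necessity is Theorem \ref{nec}. For sufficiency, choose a sequence $(v_n)$ in $\Lambda$ whose set of limit points is $\Lambda$.
\end{proof}

\subsection{A Limit That Is Only a Weak Equilibrium}
A \emph{weak Nash equilibrium} \cite[Definition 4]{DF} is a pair $(\bar L,\bar\bA)$ on some probability space, with $\bar L$ distributed as $L$, such that no player gains by switching to another nonnegative nondecreasing c\`adl\`ag process on that space. Deviations need not be adapted, so a pair with this property keeps it under any restriction on their information.

\begin{theorem}\label{weak}
Let $N\ge2$ and $Nd\ge10$. There is a game satisfying Assumption \ref{ass} with the following properties.
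\begin{enumerate}
\item It has exactly two Nash equilibria. Both are deterministic, and in both every player's realized cost is $1$.
\item Each $n$-Lipschitz game has a unique equilibrium $\bA^n$, and $(L,\bA^n)$ converges in law, for the uniform topology, to a pair $(\bar L,\bar\bA)$.
\item The limit is a weak Nash equilibrium in which every player's realized cost is $0$. Its law is singular with respect to the laws of both Nash equilibria, and $\bar\bA$ is not a measurable function of $\bar L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the construction with $E=\{\mathbf1\}$, with $P$ the segment from $0$ to $\mathbf1$, and with $v_n=0$. Take all $z^n$ equal to one sequence $z$. Here $G$ and $\mathcal M$ are empty, so Claim 1 follows from Step 1 of the previous proof.

\smallskip\noindent
\emph{Proof of Claim 2.} Uniqueness is already known. For every $k$, the coordinates of $\bA^n$ are at most $t_k$ on $[0,t_k]$ and are $(k+1)$-Lipschitz on $[t_k,1]$. So the laws are tight.

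Let $\Xi$ be a bounded Lipschitz function of the paths. Fix $j$ and let $n>j+1$. On $[t_j,1]$, the profile $\bA^n$ is a function of $L$ and of the term $X^n_j$ of the solution of \eqref{Rn}. This function does not depend on $n$. The event $\Omega_j:=\{|\varsigma_k(\zeta_k)|=1\text{ for all }k>j\}$ has probability at least $1-2^{-j}$. On it,
$$
X^n_j=\gamma_{z|j}(\Pi_{n-1}),\qquad\Pi_{n-1}:=\prod_{k=j+1}^{n-1}\varsigma_k(\zeta_k)\in\{-1,1\}.
$$
Every function on $\{-1,1\}$ is affine. Hence there are bounded random variables $\xi_0,\xi_1$, not depending on $n$, such that
$$
\E[\Xi(L,\bA^n)]=\E[\xi_0+\xi_1\Pi_{n-1}]+O(t_j+2^{-j})
$$
uniformly in $n$. By Lemma \ref{shift}, the first term converges as $n\to\infty$. Since $j$ is arbitrary, $\E[\Xi(L,\bA^n)]$ converges too.

\smallskip\noindent
\emph{Proof of Claim 3.} Lemma \ref{pathwise} applies to $\bA^n$ with $m=n-1$. The costs are continuous for the uniform topology. So, for each fixed nonnegative nondecreasing path $V$,
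$$
C^i(\bar L,V,\bar A^{-i})\ge C^i(\bar L,\bar\bA)\quad\text{a.s.}
$$
Choose countably many such paths, dense among all of them in $L^2(dt+\delta_1)$. It follows that a.s.\ the inequality holds for all $V$ at once. Thus the limit is a weak Nash equilibrium.

By \eqref{lipcost}, $\mathbf C(\bar L,\bar\bA)=0$ a.s. Together with Claim 1, this proves singularity. Finally, suppose that $\bar\bA=\phi(\bar L)$ for a measurable $\phi$. Since $L$ does not depend on $n$, the joint convergence in law implies $\bA^n\to\phi(L)$ in probability, and hence in $\HH$. By Theorem \ref{nec}(2) and \eqref{asy}, $\phi(L)$ would be a Nash equilibrium with cost $0$. This contradicts Claim 1.
\end{proof}

\subsection{Some Remarks}

\begin{remark}[Consequences of Theorem \ref{main}]
Lipschitz equilibria are $C/n$-equilibria, yet their costs can converge arbitrarily slowly, or not at all, even when they are unique. The Nash equilibria form a complete lattice \cite[Theorem 2.3]{DF}, yet the set of their costs need not be Borel. If $E$ is an open ball, every Nash equilibrium is strictly Pareto dominated by another one. The terms $c^i$ do not affect best replies, so the statements of Theorem \ref{weak} about strategies also hold with $c^i=0$.
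\end{remark}

\begin{remark}[Interaction in the Terminal Cost]
Theorem \ref{nec}(2) fails if the terminal targets may depend on the opponents. Take $N=3$, $d=1$, and the submodular costs
$$
\J^1=\tfrac12\|A^1-\chi_2(A^2)\|^2,\qquad\J^2=\tfrac12\|A^2-\chi_2(A^1)\|^2,\qquad\J^3=\tfrac12\|A^3-2\chi_2(A^1)\|^2.
$$
For $n\ge2$, put $t_*:=1-1/n-1/n^2$ and $\xi:=1_{\{W_{1-1/n}>W_{t_*}\}}$. Let $A^1_t=A^2_t=\xi\,(nt-n+1)^+$, and let $A^3$ be the best reply in $\LL(n)$. This is an equilibrium of the $n$-Lipschitz game. The variable $y:=A^3_{t_*}$ is independent of $\xi$, and $y\le A^3_1\le y+1+1/n$. Therefore
$$
\J^3\ge\tfrac14\,\E\Big[y^2+\big((1-\tfrac1n-y)^+\big)^2\Big]\ge\tfrac18\big(1-\tfrac1n\big)^2.
$$
Without the speed limit, player 3 can always attain cost $0$. So $\Vlip\not\subset\V$, and the Meyer--Zheng accumulation points of these equilibria are not weak equilibria. This game satisfies Assumption 4.1 of \cite{DF}. Thus Theorem 4.3(2) of the arXiv version needs a further hypothesis, which is why we have proved all approximation statements directly.
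\end{remark}

\begin{remark}[Scope of the Construction]
The condition $Nd\ge10$ covers two players with five-dimensional controls and ten players with scalar controls. We do not claim that it is minimal. The proof also uses the fact that $Z$ is constant while it is being read, so it does not cover costs that depend on the noise only through $(t,W_t)$.
\end{remark}

\end{document}
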